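# The Running-Time Exponent of Posterior Inference in Gaussian Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

> *"Posterior distributions given a sample of observations from the true probability distribution should be manageable analytically."* — T. S. Ferguson (1973)
>
> *"Everything is related to everything else, but near things are more related than distant things."* — W. R. Tobler (1970)

## Abstract

Dirichlet process mixtures of Gaussians are the basic model of Bayesian nonparametric clustering. Their posterior is routinely called intractable, and the general algorithms with worst-case guarantees take time $2^{O(n)}$ on $n$ observations. We determine how much of this cost is necessary in fixed dimension $d$, both for approximating the marginal likelihood and for sampling the posterior clustering.

Consider instances whose data and hyperparameters are polynomially bounded. With known covariance and $d\ge2$, we solve both tasks in time $\exp(n^{1-1/d}\operatorname{polylog}n)$, provided the base measure covers the data. The exponent $1-1/d$ is optimal under the Exponential Time Hypothesis. With unknown covariances and the normal–inverse-Wishart prior, we give a quasi-polynomial algorithm on the line and a lower bound of $\exp(n/\operatorname{polylog}n)$ for every $d\ge2$. For $d\ge3$, this lower bound holds for every fixed choice of hyperparameters. The algorithms replace the mixing measure by independent low-dimensional summaries that preserve the marginal likelihood.

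## 1 Introduction

A Dirichlet process mixture lets the data choose the number of clusters (Antoniak, 1974; Lo, 1984; Escobar and West, 1995). With a conjugate base measure, the posterior weight of each clustering has a closed form. The difficulty is that there are $n^{\Theta(n)}$ clusterings. This paper asks: *how long does it take to compute with this posterior when the accuracy must be guaranteed?*

### 1.1 The Core Problem

Two computations underlie most uses of the model. The marginal likelihood gives Bayes factors and predictive densities. A posterior sample gives clusterings and their uncertainty.

In practice these are handled by Markov chains or variational methods, without worst-case guarantees. Exact methods sum over subsets of the data and take exponential time. We know of no earlier subexponential algorithm for arbitrary data in the settings studied here, and of no lower bound on either task in fixed dimension.

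### 1.2 Our Contribution

For polynomially bounded instances (Assumption 2.1), the results are as follows. The lower bounds assume the Exponential Time Hypothesis.

| Model | Upper bound | Lower bound |
|---|---|---|
| Known covariance, $d\ge2$ | $\exp(n^{1-1/d}\operatorname{polylog}n)$ | $\exp(n^{1-1/d}/\operatorname{polylog}n)$ |
| Unknown variances, $d=1$ | $\exp(\operatorname{polylog}n)$ | — |
| Unknown covariances, $d\ge2$ | $2^{O(n)}$ (known) | $\exp(n/\operatorname{polylog}n)$ |

The proofs have three components.

1. **Stability.** A small additive error in the component densities causes only a small relative error in the marginal likelihood (Theorem 3.3).
2. **Impossibility results.** We build data sets whose posterior concentrates near the solutions of a tiling problem. Since the parameters are polynomially bounded, the posterior need not concentrate on its modes, so we also count imperfect tilings.
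3. **Constructive framework.** Each small region of parameter space affects the likelihood, up to a negligible error, through polylogarithmically many linear statistics of the mixing measure. We integrate these out along geometric separators.

### 1.3 Paper Organization

Section 2 defines the models and tasks. Section 3 states the main theorem and proves stability and the lower bounds. Section 4 gives the algorithms. Sections 5 and 6 discuss earlier work and limitations.

## 2 Problem Setup and Definitions

### 2.1 Statistical Model

Draw $G\sim\mathrm{DP}(\alpha H)$, then independently $\theta_i\sim G$ and $x_i\sim k(\cdot,\theta_i)$ in $\mathbb R^d$. For a nonempty $B\subseteq[n]$ and a partition $\mathcal P$ of $[n]$, set

$$
p(B)=\int\prod_{i\in B}k(x_i,\theta)\,H(d\theta),\qquad w(B)=\alpha\,(|B|-1)!\,p(B),\qquad W(\mathcal P)=\prod_{B\in\mathcal P}w(B).
$$

Write $a^{(j)}=a(a+1)\cdots(a+j-1)$. The **marginal likelihood** is $Z=\sum_{\mathcal P}W(\mathcal P)/\alpha^{(n)}$, and the **posterior clustering** has law proportional to $W$ (Lo, 1984).

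For a cluster $B$, let $b=|B|$, let $\bar x$ be its mean, and let $S_B=\sum_{i\in B}(x_i-\bar x)(x_i-\bar x)^\top$. We study the two standard conjugate models.

In the **location model**, $k(\cdot,\mu)=N(\mu,I)$ and $H=N(0,\sigma^2I)$. Then

$$
p(B)=(2\pi)^{-bd/2}(1+b\sigma^2)^{-d/2}\exp\Big(-\frac{\operatorname{tr}S_B}{2}-\frac{b|\bar x|^2}{2(1+b\sigma^2)}\Big).\tag{1}
$$

In the **full model**, $k(\cdot,(\mu,\Sigma))=N(\mu,\Sigma)$. Under $H$, the matrix $\Sigma$ is inverse-Wishart with $\nu>d-1$ degrees of freedom and scale $\psi I$, and $\mu\mid\Sigma\sim N(0,\Sigma/\kappa)$. Then

$$
p(B)=\pi^{-bd/2}\,\frac{\Gamma_d(\frac{\nu+b}2)}{\Gamma_d(\frac\nu2)}\Big(\frac{\kappa}{\kappa+b}\Big)^{d/2}\frac{\psi^{\nu d/2}}{(\det\Psi_B)^{(\nu+b)/2}},\qquad \Psi_B=\psi I+S_B+\frac{\kappa b}{\kappa+b}\,\bar x\bar x^\top.\tag{2}
$$

For $d=1$, this is the model of Escobar and West (1995) with given hyperparameters.

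### 2.2 Regularity Conditions

The dimension $d$ and the rational number $\nu$ are fixed, and implicit constants may depend on them. The data and the other hyperparameters are rational inputs. The notation $u=e^{\pm\tau}v$ means $e^{-\tau}v\le u\le e^\tau v$.

**Assumption 2.1 (Bounded Instances).** An instance is **$\Delta$-bounded**, where $\Delta\ge\max(n,3)$, if its input hyperparameters lie in $[1/\Delta,\Delta]$ and all $|x_i|\le\Delta$. In the location model we also require $|x_i|^2\le(1+\sigma^2)\log\Delta$.

Every instance is $\Delta$-bounded for some $\Delta$. *Polynomially bounded* means $\Delta=n^{O(1)}$. The data need not come from the model. By (1) and (2),

$$
p(\{i\})\ge\Delta^{-O(1)}\quad\text{for every }i.\tag{3}
$$

### 2.3 Computational Tasks

**Definition 2.2.** The **evidence task** is to output $\hat Z=e^{\pm\varepsilon}Z$. The **sampling task** is to output a partition whose law is within total variation distance $\varepsilon$ of the posterior.

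Throughout, $0<\varepsilon\le1/2$ and $L=\log(\Delta/\varepsilon)$. Running times omit a factor polynomial in the input length.

We use the randomized **Exponential Time Hypothesis (ETH)**: for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $2^{cv}$.

### 2.4 Results Used

**Fact A (Gap Formulas).** There are constants $\delta>0$, $q\ge3$ and $C_0$ with the following property. A *gap formula* has $N$ clauses of at most three literals, and each variable occurs at most $q$ times. It is promised that either the formula is satisfiable or every assignment violates at least $\delta N$ clauses. Deciding which case holds is NP-hard. Under ETH, it cannot be done in time $\exp(O(N/\log^{C_0}N))$.

This combines sparsification (Impagliazzo, Paturi and Zane, 2001), quasi-linear PCPs (Dinur, 2007; Ben-Sasson and Sudan, 2008), and occurrence reduction (Papadimitriou and Yannakakis, 1991).

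**Fact B (Routing; Alon, Chung and Graham, 1994).** For fixed $j$, every permutation of the grid $[R]^j$ can be efficiently written as $O(R)$ rounds, each exchanging disjoint pairs of adjacent positions.

**Fact C (Separators; Miller, Teng, Thurston and Vavasis, 1997).** Suppose $v$ balls in $\mathbb R^d$ cover each point at most $h$ times. One can delete $O(h^{1/d}v^{1-1/d})$ balls and divide the rest into two groups, each of size at most $\frac{d+1}{d+2}v$, so that balls from different groups are disjoint. For $d=1$, it suffices to delete the intervals containing a median centre.

## 3 Main Theoretical Results

### 3.1 The Exponent Theorem

**Theorem 3.1 (The Exponent Theorem).**

**Part 1 (Location Model, Algorithm).** Let $d\ge2$, and let $n_0\le n$ be the number of unit grid cubes that contain data. On $\Delta$-bounded instances, both tasks can be solved in time
$$\exp\big(O(n_0^{1-1/d}L^{3d/2+3})\big).$$

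**Part 2 (Full Model on the Line, Algorithm).** For $d=1$, both tasks can be solved on $\Delta$-bounded instances in time $\exp(O(L^{9/2}))$.

**Part 3 (Location Model, Lower Bound).** Assume ETH. Fix $d\ge2$ and $\alpha$. For some constant $C$, neither task with $\varepsilon=1/2$ can be solved on $n^C$-bounded instances in time $\exp(n^{1-1/d}/\log^Cn)$.

**Part 4 (Full Model, Lower Bound).** Assume ETH. Fix $d\ge2$, $\nu$, $\alpha$ and $\psi$. If $d\ge3$, also fix $\kappa$. For some constant $C$, neither task with $\varepsilon=1/2$ can be solved on $n^C$-bounded instances in time $\exp(n/\log^Cn)$.

The evidence algorithms are deterministic. The lower bounds apply to randomized algorithms. Without ETH, the same reductions exclude polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Parts 3 and 4 are proved in this section, and Parts 1 and 2 in Section 4.

**Corollary 3.2.** Fix $d\ge2$, $\alpha$ and $\sigma$ in the location model. If all $|x_i|\le\operatorname{polylog}n$, both tasks can be solved with $\varepsilon=n^{-O(1)}$ in quasi-polynomial time.

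*Proof.* Here $n_0\le\operatorname{polylog}n$, and we may take $\Delta=\exp(\operatorname{polylog}n)$. ∎

### 3.2 The Stability Theorem

Let $\Theta$ be finite. Let $a_\theta>0$, and let $g_\theta\sim\mathrm{Gamma}(a_\theta,1)$ be independent. For functions $k_i:\Theta\to[0,\infty)$ and $I\subseteq[n]$, define

$$
Y(a,I)=\mathbb E\prod_{i\in I}\sum_\theta g_\theta k_i(\theta).
$$

We have $\mathbb Eg_\theta^j=a_\theta^{(j)}$, which is the sum of $\prod_Ba_\theta(|B|-1)!$ over partitions of a $j$-element set. Hence

$$
Y(a,I)=\sum_{z\in\Theta^I}\prod_{i\in I}k_i(z_i)\prod_\theta a_\theta^{(|z^{-1}(\theta)|)}
=\sum_{\mathcal P\text{ of }I}\ \prod_{B\in\mathcal P}\Big((|B|-1)!\sum_\theta a_\theta\prod_{i\in B}k_i(\theta)\Big).\tag{4}
$$

**Theorem 3.3 (Stability).** Let $A=\sum_\theta a_\theta$, and suppose $\sum_\theta a_\theta k_i(\theta)\ge p_0>0$ for every $i$. Let $\tilde k_i$ be real functions, possibly negative, with $|\tilde k_i-k_i|\le\eta$. Define $\tilde Y$ using $\tilde k_i$ in place of $k_i$. Then

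$$
\Big|\frac{\tilde Y(a,I)}{Y(a,I)}-1\Big|\le\Big(1+\frac{\eta(A+n)}{p_0}\Big)^n-1.
$$

*Proof.* Put $S=\sum_\theta g_\theta$. Expanding the product gives

$$
|\tilde Y(a,I)-Y(a,I)|\le\sum_{\emptyset\ne J\subseteq I}\eta^{|J|}\,\mathbb E\Big[S^{|J|}\prod_{i\in I\setminus J}\langle g,k_i\rangle\Big].
$$

The variable $S\sim\mathrm{Gamma}(A,1)$ is independent of $g/S$. So the expectation equals $(A+|I\setminus J|)^{(|J|)}\,Y(a,I\setminus J)$, which is at most $(A+n)^{|J|}Y(a,I\setminus J)$.

In (4), keep only the partitions in which every element of $J$ is a singleton. This gives $Y(a,I)\ge p_0^{|J|}Y(a,I\setminus J)$. Summing over $J$ proves the claim. ∎

### 3.3 Impossibility: From Tilings to Posteriors

In both reductions, certain efficiently recognizable clusters are called **tiles**. The **defect** $f(\mathcal P)$ is the number of points in clusters that are not tiles. We call these points **bad**. A **tiling** is a partition with defect zero. We always take $N$ to be sufficiently large.

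**Proposition 3.4.** Suppose a gap formula can be converted in polynomial time into an instance and numbers $W_0,f_0>0$ such that:

1. if the formula is satisfiable, some partition has weight at least $W_0$;
2. if it is unsatisfiable, every partition has defect at least $f_0$;
3. in either case, the partitions with defect at least $f_0$ have total weight at most $W_0/100$.

Then a constant number of calls to either task with $\varepsilon=1/2$ decides the formula with bounded error.

*Proof.* The total weight $\alpha^{(n)}Z$ is at least $W_0$ in the first case and at most $W_0/100$ in the second. The evidence task distinguishes these, even if $W_0$ is computed only within a factor of two. An approximate sample has defect below $f_0$ with probability at least $0.49$ in the first case, and never in the second. ∎

### 3.4 Impossibility for the Location Model

**Definition 3.5.** Consider a graph of maximum degree three with no cycle shorter than 12. A **hexagonal drawing** assigns points $y_v\in\mathbb R^d$ to its vertices so that $|y_u-y_v|^2$ equals 1 for adjacent vertices, equals 3 for distinct vertices with a common neighbour, and is at least 3 for all other pairs. The **tiles** are the three-vertex paths.

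**Proposition 3.6 (Tiles Have Least Energy).** In a hexagonal drawing, let
$$E(B)=\sum_{v\in B}|y_v-\bar y_B|^2-\frac54|B|+\frac{25}{12}.$$
Then $E(B)=0$ for a tile, and $E(B)\ge|B|/48$ for every other nonempty $B$.

*Proof.* The sum equals $b^{-1}\sum_{\{u,v\}\subseteq B}|y_u-y_v|^2$, which is $5/3$ for a tile. If $B$ spans $j$ edges, the same formula gives
$$E(B)\ge\frac b4+\frac7{12}-\frac{2j}b.$$

If $b\le11$, then $B$ spans a forest, so $j\le b-1$ and
$$E(B)-\frac b{48}\ge\frac{(b-4)(11b-24)}{48b}.$$
This is nonnegative unless $b=3$. A triple that is not a tile has $j\le1$, so $E(B)\ge2/3$.

If $b\ge12$, then $j\le3b/2$ gives $E(B)\ge b/4-29/12\ge b/48$. ∎

**Proposition 3.7 (Layout).** Fix $d\ge2$. From a gap formula one can construct in polynomial time a graph with $N\le n=O(N^{d/(d-1)})$ vertices, and a hexagonal drawing within distance $O(N)$ of the origin, such that:

- (a) if the formula is satisfiable, the graph has a tiling;
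- (b) otherwise, every partition has defect at least $\delta N/(3q)$;
- (c) at most $2^{O(N)}n^{3f}$ partitions have defect $f$.

The factor $2^{O(N)}$ in (c) is essential. A factor $2^{O(n)}$ would outweigh the penalty for $\Theta(N)$ bad points.

*Proof.*

**Step 1: Tilings as flows.** A *flow* assigns to each directed edge a value $\varphi(u\to v)\in\{0,1,2\}$, with $\varphi(u\to v)+\varphi(v\to u)\equiv0\pmod3$. It is *valid at $v$* if the inflows at $v$ sum to 2 as integers.

A partition defines a flow. If the edge $uv$ lies inside one of its tiles, let $\varphi(u\to v)$ be the number of vertices of that tile on the side of $u$. Put zero on all other edges. This flow determines the tiles of the partition and is valid at every vertex that is not bad.

Conversely, a flow that is valid everywhere comes from a tiling. A vertex with inflows $1,1$ is the middle of a tile, and a vertex with a single inflow 2 is an end.

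Passing through a valid vertex of degree two adds 1 to the flow modulo 3. Call a path a *$j$-link* if its internal vertices have degree two and their number is $j$ modulo 3. A $j$-link forces the inflows at its two ends to sum to $j$ modulo 3. Each such pair extends uniquely along the link.

**Step 2: Boolean equations.** A *filter* is a degree-three vertex joined to a leaf by a 0-link. That link supplies inflow 1. The other two inflows are therefore $z$ and $1-z$, where $z\in\{0,1\}$. Call the corresponding edges *outer* and *inner*.

Join the inner edges of three filters to a common degree-three vertex. A 1-link supplies that vertex with inflow $z$, and a 0-link supplies $2(1-z)$. This gives two gadgets:

- Link types $(0,1,1)$ impose $z_2+z_3=2z_1$, that is, $z_1=z_2=z_3$. This is an *equality gadget*.
- Link types $(0,0,0)$ impose that exactly one $z_i$ is zero. This is an *equation gadget*.

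A 1-link between two outer edges forces complementary values.

Suppose a gadget has $3j$ outer edges that are forced to be equal. Take a new equality gadget. Join its three outer edges by 1-links to the given gadget and to two further equality gadgets. The result is a tree with $3j+3$ free outer edges, all forced to be equal. We can thus represent a Boolean variable whose number of occurrences is any positive multiple of three. Joining three variables to an equation gadget by 1-links imposes $x+y+z=1$.

To make occurrence counts divisible by three, replace each equation $x+y+z=1$ by

$$
\begin{aligned}
x+y+z'&=1,&y+z+x'&=1,&z+x+y'&=1,\\
x+y'+z'&=1,&y+z'+x'&=1,&z+x'+y'&=1,
\end{aligned}
$$

with new variables $x',y',z'$. These hold exactly when $x+y+z=1$ and $(x',y',z')=(x,y,z)$. Each variable appears three times. The incidence graph is a hexagonal prism with $x,y,z$ on one face, so the replacement preserves planarity.

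Thus every planar system of Boolean equations $x+y+z=1$ is represented by a planar graph whose valid flows are in bijection with its solutions.

**Step 3: Circuits.** The equations
$$x+u+z=1,\qquad y+v+z=1,\qquad u+v+u'=1$$
force $z=\mathrm{NOR}(x,y)$ and determine $u,v,u'$ uniquely. Their incidence graph is outerplanar. The equation $u+u+z=1$ forces $z=1$ and $u=0$. So we can represent planar NOR circuits, with prescribed outputs if desired, and every internal value is determined by the inputs.

Four NOR gates compute XNOR in the plane. Writing $\odot$ for XNOR, the outputs $x\odot(x\odot y)$ and $(x\odot y)\odot y$ equal $y$ and $x$. This is the usual planar crossing (Goldschlager, 1977).

**Step 4: Modules.** A module is a planar graph with dangling edges, called *ports*, at its bottom and top. The value of a port is its upward flow. A *cable* is a group of three consecutive ports that carry the same bit.

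An input cable attaches to three outer edges of a variable by 0-links. An output cable attaches by 1-links to a variable holding the complementary bit. Occurrence counts remain divisible by three. We use the following finite list of modules.

- A *source* has no inputs and $q$ output cables carrying a common bit. It has two valid flows.
- A *test* has $q$ input cables and no outputs. It requires its first bits to satisfy a given clause, or it accepts all bits.
- A *swap* exchanges two cables.
- A *wire* is a 0-link that carries the value of one input port to one output port.

In every module other than a source, the input values admit at most one valid flow.

We draw the modules in the unit-edge honeycomb lattice, oriented to have vertical edges. Fix a large integer $D$. Place *sites* at horizontal spacing $\sqrt3D$, and use a layer of height $3D$. Ports are vertical lattice edges centred on the top or bottom of the layer, at sites. Sources, tests and swaps have their ports at consecutive even sites. A wire ends at its starting site or at an adjacent one.

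Each module occupies a run of consecutive sites and extends at most one third of the spacing beyond that run. Apart from port endpoints, its vertices stay at distance at least 1 from the top and bottom.

For large enough $D$, each module can be drawn in this way as an induced subgraph of the honeycomb. Start with a polygonal plane drawing in which each link has a horizontal stretch, links meet ports vertically, and links leave degree-three vertices in the three lattice directions. Enlarge the drawing and follow each link by an induced lattice path. On a horizontal stretch, replacing two sides of a hexagon by the other four adds 2 to the length and keeps the path induced. At most two such detours give the required residue modulo 3. We also make every link longer than 12. The list is finite, so one constant $D$ suffices.

**Step 5: Assembly.** Index sites by $\mathbb Z^{d-1}$, and use the last coordinate of $\mathbb R^d$ as height. A module may lie in any vertical plane through a coordinate line of sites.

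Choose a multiple $R$ of $3q$ with $R^{d-1}\ge9qN$ and $R=O(N^{1/(d-1)})$. Divide an $R\times\cdots\times R$ array of even sites into blocks of $3q$ along the first axis. Put a source on each block in the bottom layer, and a test on each block in the top layer. Give each variable a source and each clause a test. The remaining tests accept all bits.

Choose a bijection from source cables to test cables that supplies each literal with a cable of its variable. We call the route of a single port value a *rail*.

If $d=2$, apply Fact B to the cables. Each round becomes a layer of swaps and straight wires.

If $d\ge3$, apply Fact B to the individual rails. Split the rounds so that all exchanges in a round are parallel to one axis $e_i$, and choose another horizontal axis $e_j$. Exchange the rails at $u$ and $v=u+2e_i$ using four layers of wires:

$$
u\to u+e_j\to u+e_j+e_i\to v+e_j\to v,\qquad v\to v\to u+e_i\to u\to u.
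$$

All other rails continue straight. In each layer, different modules occupy disjoint sets of sites.

There are $O(R)$ layers, each with $O(R^{d-1})$ modules. This gives the stated size, and there are $O(N)$ sources.

It remains to check distances. A module, together with the far endpoints of its ports, is an induced subgraph of one honeycomb. This handles all pairs within that set, and so all pairs that are adjacent or have a common neighbour. Different modules in one layer are at horizontal distance at least $\sqrt3D/3$. Across a layer boundary, two vertices that are not endpoints of ports on that boundary differ in height by at least 2. A port endpoint lies in the honeycomb of the module across its port, and is horizontally far from the other modules of that layer. Hence the drawing is hexagonal.

**Step 6: Verification.** A satisfying assignment gives a flow that is valid everywhere. This proves (a).

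Given a partition, call a module *damaged* if it contains a bad point. At most $f$ modules are damaged, and each meets at most $3q$ rails. Read an assignment from the undamaged sources, and set the other variables arbitrarily. If no rail of a test meets a damaged module, including the test itself, then its clause is satisfied. So at most $3qf$ clauses are violated, proving (b).

There are at most $n^{2f}$ ways to choose the bad points and their clusters. The rest of the partition is determined by its flow, which we choose layer by layer. There are two choices at an undamaged source, at most one at any other undamaged module, and $O(1)$ at a damaged module. This proves (c). ∎

*Proof of Part 3.* Take the drawing from Proposition 3.7. Set

$$
\sigma=n^{300},\qquad T=144\,d\log n,\qquad x_v=\sqrt{2T}\,y_v,
$$

and round the coordinates to multiples of $n^{-5}$. The instance is polynomially bounded, and $\sigma^d=e^{25T/12}$.

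Since $|x_v|=O(n\sqrt{\log n})$, rounding changes each $\operatorname{tr}S_B$ by $o(1/n)$. The term involving $\bar x$ in (1) is also $o(1/n)$, as is the change in $\log p(B)$ when $1+b\sigma^2$ is replaced by $b\sigma^2$. Therefore

$$
w(B)=e^{\pm1/n}\,\xi^b\,c_b\,e^{-TE(B)},\qquad \xi=(2\pi)^{-d/2}e^{-5T/4},\qquad c_b=\alpha(b-1)!\,b^{-d/2}.
$$

Put $W_1=\xi^nc_3^{n/3}$. Every tiling has weight at least $W_0=W_1/e$.

We have $c_b/c_3^{b/3}\le n^{2b}$ and $e^{-T/48}\le n^{-6}$. By Proposition 3.6, a partition with defect $f$ has weight at most $eW_1n^{-4f}$. With $f_0=\delta N/(3q)$, Proposition 3.7(c) gives

$$
\sum_{f(\mathcal P)\ge f_0}W(\mathcal P)\le2^{O(N)}n^{-f_0}W_1\le W_0/100.
$$

So Proposition 3.4 applies. Since $n^{1-1/d}=O(N)$ and $n\ge N$, Fact A completes the proof. ∎

### 3.5 Impossibility for the Full Model

With unknown covariances, clusters can be long and thin, and they can cross. This allows a reduction of linear size.

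**Proposition 3.8 (Tiling by Lines).** Fix an integer $r\ge3$. From a gap formula one can construct in polynomial time $n=\Theta(N)$ distinct points in the plane, with rational coordinates whose numerators and denominators are at most $n^{O(1)}$, such that no line contains more than $r$ of them. Call a set of $r$ collinear points a tile. If the formula is satisfiable, there is a tiling. Otherwise, every partition has defect at least $\delta'n$, for a constant $\delta'>0$.

*Proof.*

**Step 1: Incidences.** Express each clause by the equations in Step 3 of the preceding construction. This gives $\Theta(N)$ equations $x+y+z=1$, with $O(1)$ occurrences per variable. If the formula is unsatisfiable, every assignment violates at least $\delta N$ equations.

Create $r$ *equation points* for each equation. For each occurrence of a variable, create $r$ *positive lines*, one through each point of its equation, and $r-1$ *negative lines*.

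Within each occurrence, create a *crossing point* for every pair consisting of a positive and a negative line, with one change. Instead of meeting its own first negative line, the first positive line meets the first negative line of the next occurrence of the same variable, in cyclic order.

Every formal line now has $r$ points, and two formal lines share at most one point. The lines of a variable, joined by their crossing points, form a connected bipartite graph.

Take the formal lines as tiles. A solution gives a tiling: use the positive lines of true variables and the negative lines of false variables.

Conversely, consider any partition. Suppose no crossing point of a given variable is bad. By connectivity, the partition uses either all its positive lines and none of its negative lines, or the reverse. This assigns the variable a value. An equation is satisfied whenever its points, and the crossing points of its variables, are not bad. Thus $O(f)$ equations are violated, which gives the defect bound.

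**Step 2: Coordinates.** Take as free parameters the coordinates of the equation points, the slopes of the positive lines, and the slopes and intercepts of the negative lines. The homogeneous coordinates of each point are polynomials of bounded degree in $O(1)$ parameters.

Choose three points that are not on a common formal line. We claim that their determinant is a nonzero polynomial. To see this, place them at the vertices of a generic triangle. A crossing point lies on only one positive line, so at most one positive line contains two chosen crossing points. If there is such a line, its equation point is not among the three, and we place it generically on the corresponding side. Place all remaining equation points generically.

The prescribed points of each line are now collinear. Draw the line through them, generically if any freedom remains. A line through a chosen point is a side of the triangle only if it formally contains both ends of that side. The negative line at a chosen crossing point either has generic direction or is a side. In both cases it differs from the positive line, because the two share only one formal point. So the three points have the prescribed positions, which proves the claim.

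List these $O(n^3)$ determinants, together with the slope differences at the crossing points. Fix the parameters one at a time, each to an integer of size $O(n^3)$ that leaves every listed polynomial nonzero. The resulting points are finite and distinct, and three are collinear only when they lie on a formal line. ∎

*Proof of Part 4.* Let $y_1,\dots,y_n$ come from Proposition 3.8, with $r$ chosen below. Let $t=n^K$ for a large integer constant $K$. In this proof, $n^{O(b)}$ denotes a factor between $n^{-cb}$ and $n^{cb}$, where $c$ does not depend on $K$.

Let $\rho\in\{0,1,2\}$ be the affine dimension of a cluster $B$. The scatter matrix of its points $y_i$ has rank $\rho$, and its nonzero eigenvalues are $n^{O(1)}$. For the lower bound, note that it dominates the scatter matrix of $\rho+1$ affinely independent points of $B$. That is a matrix of constant size whose entries have polynomially bounded numerators and denominators. The same argument applies to $\sum_{i\in B}(y_i,1)(y_i,1)^\top$, which has rank $\rho+1$.

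*Case $d=2$.* Take $x_i=ty_i$ and $\kappa=t^{-2}$. The last term of $\Psi_B$ has norm at most $|\bar y_B|^2$. Since $\psi$ is fixed, $\det\Psi_B=t^{2\rho}n^{O(1)}$. By (2),
$$w(B)=t^{-2-\rho(\nu+b)}\,n^{O(b)}.$$

*Case $d\ge3$.* Take $x_i=t(y_i,1,0,\dots,0)$. The matrix $\Psi_B-\psi I$ lies between $\frac\kappa{\kappa+b}\sum_Bx_ix_i^\top$ and $\sum_Bx_ix_i^\top$. Hence $\det\Psi_B=t^{2(\rho+1)}n^{O(1)}$, and
$$w(B)=t^{-(\rho+1)(\nu+b)}\,n^{O(b)}.$$

In both cases, write $w(B)=t^{-b\lambda(B)}n^{O(b)}$. Set $(\lambda_0,\beta)=(1,\nu+2)$ if $d=2$, and $(\lambda_0,\beta)=(2,2\nu)$ if $d\ge3$. Then $\lambda(B)=\lambda_0+\beta/b$ when $\rho=1$, and $\lambda(B)\ge\lambda_0+1$ otherwise. For singletons with $d\ge3$, this uses $\nu>2$.

Choose $r\ge2\beta$. Tiles have $\lambda(B)=\lambda_*:=\lambda_0+\beta/r$. Every other cluster has $\lambda(B)\ge\lambda_*+\gamma$, where $\gamma=\beta/(r(r-1))$.

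For some constant $c$, every tiling therefore has weight at least $W_0=t^{-\lambda_*n}n^{-cn}$. There are at most $n^n$ partitions, so those with defect at least $f_0=\delta'n$ have total weight at most
$$n^{(c+1)n}\,t^{-\lambda_*n-\gamma\delta'n}.$$
This is at most $W_0/100$ once $K\gamma\delta'\ge2c+2$. Proposition 3.4 and Fact A apply, with $n=\Theta(N)$. ∎

## 4 Constructive Framework: Local Summaries of the Mixing Measure

We prove Parts 1 and 2 together. After removing the common factor $(2\pi)^{-d/2}$, the kernel is

$$
k(x,\theta)=s^{-d}\exp\big(-|x-\mu|^2/(2s^2)\big),\qquad\theta=(\mu,s).
$$

In the location model $s=1$. In the full model $d=1$, and we set $n_0=n$. Put $k_i=k(x_i,\cdot)$ and $\tau=\varepsilon/(10n)$.

### 4.1 A Finite Base Measure

**Proposition 4.1.** In time $e^{O(L)}$ one can compute a finite set $\Theta$ of rational parameters, all with $|\log s|=O(L)$, and positive rational weights $a_\theta$ of total mass $A\le2\alpha$, such that

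$$
\sum_\theta a_\theta\prod_{i\in B}k_i(\theta)=e^{\pm\tau}\,\alpha\,p(B)\qquad\text{for every nonempty }B\subseteq[n].
$$

*Proof.* Consider the posterior of $\theta$ given the observations in $B$. In the location model it is Gaussian, with mean of norm at most $\Delta$ and covariance at most $I$.

In the full model, $s^{-2}$ has a gamma law with shape $(\nu+b)/2\in[1/2,O(\Delta)]$ and rate $\Psi_B/2\in[1/(2\Delta),\Delta^{O(1)}]$. Given $s$, the mean $\mu$ is Gaussian, with centre in $[-\Delta,\Delta]$ and variance at most $s^2$.

So for some $U=e^{O(L)}$, the box $\{\|\mu\|_\infty\le U^2,\ 1/U\le s\le U\}$ has posterior probability at least $e^{-\tau/3}$ for every $B$.

On this box, the logarithm of the density of $H$ times $\prod_{i\in B}k_i$ is $e^{O(L)}$-Lipschitz. This holds for every $B$, including $B=\emptyset$. Divide the box into $e^{O(L)}$ smaller boxes, on each of which all these logarithms vary by at most $\tau/3$.

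Let $\Theta$ be the set of centres. Let $a_\theta$ be $\alpha$ times the density of $H$ at $\theta$ times the volume of its box, rounded within a factor $e^{\pm\tau/3}$. The three errors give the claim. The case $B=\emptyset$ gives $A\le2\alpha$. ∎

By (4), we have $Y(a,[n])=\sum_{\mathcal P}W'(\mathcal P)$, where

$$
W'(\mathcal P)=e^{\pm\varepsilon/10}\,W(\mathcal P).\tag{5}
$$

By (3), Theorem 3.3 applies with some $p_0\ge e^{-O(L)}$. The same $p_0$ works for every $a'\ge a$. We fix

$$
\eta=\frac{\tau p_0}{4n(A+2n)}\ge e^{-O(L)}.
$$

### 4.2 The Local Embedding

Divide $\Theta$ into **cells**. A cell $c$ is specified by a dyadic scale $\ell$, with $s\in[\ell,2\ell)$, and a grid cube of side $\ell$ containing $\mu$. There are $O(L)$ scales. Let $O_c$ be the ball of radius $\varrho\ell$ about the centre of the cube.

For a suitable integer $\varrho=O(\sqrt L)$, every $\theta\in c$ and $x\notin O_c$ satisfy

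$$
k(x,\theta)\le\ell^{-d}e^{-(\varrho-\sqrt d)^2/8}\le\eta.
$$

For $x\in O_c$, the quantity $v=|x-\mu|^2/(2s^2)$ is $O(L)$. The Taylor polynomial of $e^{-v}$ of degree $J$ has error at most $v^{J+1}/(J+1)!$. This is at most $\eta s^d$ for some $J=O(L)$.

Let $\Phi(x)\in\mathbb R^m$ list the monomials in $x$ of degree at most $2J$, so that $m=O(L^d)$. We obtain explicit rational vectors $u(\theta)\in\mathbb R^m$ such that

$$
\tilde k_i(\theta)=\mathbf 1\{x_i\in O_c\}\,\langle\Phi(x_i),u(\theta)\rangle\qquad(\theta\in c)
$$

satisfies $|\tilde k_i-k_i|\le\eta$ on $\Theta$.

**Definition 4.2 (Cell Summary).** The summary of a cell $c$ is $V_c=\sum_{\theta\in c}g_\theta u(\theta)\in\mathbb R^m$.

The summaries are independent, and

$$
\tilde Y(a,I)=\mathbb E\prod_{i\in I}\ \sum_{c:\,x_i\in O_c}\langle\Phi(x_i),V_c\rangle.\tag{6}
$$

A cell thus enters through $m$ numbers, however many clusters or observations it accounts for.

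### 4.3 Complexity Analysis

**Theorem 4.3.** Let $a'$ be obtained from $a$ by adding at most $n$ standard basis vectors. For any $I\subseteq[n]$, one can compute $Y(a',I)$ within a factor $e^{\pm\tau}$ in deterministic time $\exp(O(n_0^{1-1/d}L^{3d/2+3}))$.

*Proof.* By Theorem 3.3 and the choice of $\eta$, we have $|\tilde Y/Y-1|\le\tau/2$. It therefore suffices to evaluate (6) exactly, with weights $a'$.

**Step 1: An elimination order.** Keep only the cells whose balls contain data. At each scale, a point lies in $O(\varrho^d)$ balls. So it lies in at most $h=O(L^{1+d/2})$ balls in total.

There are $O(hn_0)$ retained cells. In the location model, this is because each occupied unit cube meets $O(\varrho^d)$ balls. In the full model it follows from $n_0=n$.

Apply Fact C recursively, finding each separator by exhaustive search. This gives a tree of depth $O(L)$, with $O(hn_0^{1-1/d})$ cells at each node. Two cells with intersecting balls lie on a common root-to-leaf path. Each such path contains at most

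$$
\omega=O\big(n_0^{1-1/d}L^{2+d/2}\big)
$$

cells. The search takes time $e^{O(\omega L)}$. Order the cells so that descendants precede ancestors.

**Step 2: Moments of one summary.** For each cell, compute all mixed moments of $V_c$ of total degree at most $n$. Add the independent vectors $g_\theta u(\theta)$ one at a time, using the binomial theorem and $\mathbb Eg_\theta^j=(a'_\theta)^{(j)}$. This takes $e^{O(L)}(n+1)^{O(m)}$ operations.

**Step 3: Integration.** Maintain a list of polynomials in the coordinates of the summaries. It starts as the list of linear factors in (6). To eliminate a cell $c$, multiply the polynomials that involve $V_c$, and replace each monomial in $V_c$ by its expectation. By independence, the expectation of the product of the list is unchanged. At the end only constants remain.

Initially, the cells in each polynomial lie on one root-to-leaf path. When $c$ is eliminated, the cells at all its proper descendants are gone. So the polynomials being multiplied involve only cells at the node of $c$ and its ancestors, and the path property is preserved.

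Every polynomial therefore has at most $m\omega$ variables and degree at most $n$. It has at most $(n+1)^{m\omega}$ coefficients.

Each coefficient is an integer polynomial of degree $O(n)$ in the weights and in the entries of the vectors $\Phi(x_i)$ and $u(\theta)$. Over a common denominator, its bit length is $e^{O(L)}$ times a polynomial in the input length. The total time is

$$
e^{O(m\omega L)}=\exp\big(O(n_0^{1-1/d}L^{3d/2+3})\big).\qquad∎
$$

### 4.4 Algorithm

**Algorithm 1 (Posterior Sampling).**

1. Construct $\Theta$ and $a$ by Proposition 4.1. Set $a'=a$.
2. For $i=1,\dots,n$:
   - For each $\theta\in\Theta$, approximate $a'_\theta\,k_i(\theta)\,Y(a'+e_\theta,\{i+1,\dots,n\})$ using Theorem 4.3.
   - Draw $z_i$ proportionally to these values, and add $e_{z_i}$ to $a'$.
3. For each $\theta$, partition $\{i:z_i=\theta\}$ by an independent Chinese restaurant process with parameter $a_\theta$.
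4. Return the resulting partition of $[n]$.

*Proof of Parts 1 and 2.* For the evidence task, compute $Y(a,[n])$ by Theorem 4.3, divide by $\alpha^{(n)}$, and restore the factor $(2\pi)^{-nd/2}$. By (5), the logarithmic error is at most $\varepsilon/10+\tau$, plus rounding.

For sampling, first suppose that Step 2 uses exact values. These are proportional to the successive conditional probabilities for the first sum in (4). So $z$ has law proportional to the terms of that sum.

In Step 3, a given partition of a group of size $j$ has probability $\prod_Ba_\theta(|B|-1)!\,/\,a_\theta^{(j)}$. Multiplying these probabilities and summing over $z$ shows that the output has law proportional to $W'$.

Changing weights by factors $e^{\pm\tau}$ changes a distribution by at most $2\tau$ in total variation. The $n$ approximate draws therefore contribute error at most $\varepsilon/5$. By (5), replacing $W'$ by $W$ contributes at most $\varepsilon/5$. Evaluating the kernels and making the random choices to precision $e^{-O(L)}$ keeps the total below $\varepsilon$.

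The algorithm makes $n|\Theta|=e^{O(L)}$ calls to Theorem 4.3. This gives Part 1, and setting $d=1$ gives Part 2. ∎

## 5 Related Work

### 5.1 Exact and Approximate Inference

Kohonen and Corander (2016) compute clustering posteriors by subset convolution in time $2^{O(n)}$. Maennel (2020) gives an exact $3^n$ method for Dirichlet and Dirichlet process priors, and a faster one when an interaction graph on the observations has small treewidth. Densely packed observations form large cliques in such a graph. Our elimination runs over parameter cells, so its width does not grow with the local density of the data. Dahl (2009) finds the posterior mode for certain univariate partition models.

The practical methods are Markov chains (Neal, 2000) and variational approximations (Blei and Jordan, 2006). Franzolini and Gaffi (2026) bound the cost per iteration of slice samplers. Mou et al. (2019) prove polynomial mixing for a power posterior in a symmetric two-component mixture.

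### 5.2 Hardness of Bayesian Inference and Clustering

Sontag and Roy (2011) prove hardness results for latent Dirichlet allocation, where the component distributions are arbitrary inputs. Tosh and Dasgupta (2019) relate likelihood maximization to posterior sampling, with applications that include finite Gaussian mixtures in unbounded dimension.

In a small-variance limit, the location model becomes penalized $k$-means (Kulis and Jordan, 2012), and planar $k$-means is NP-hard (Mahajan, Nimbhorkar and Varadarajan, 2012). These results concern optimization. With polynomially bounded hyperparameters, a local error in our construction costs only $O(\log n)$ in log-weight, which is why Proposition 3.7(c) is needed.

### 5.3 Low-Rank Approximation and Separators

Local polynomial expansions of Gaussians underlie the fast Gauss transform (Greengard and Strain, 1991) and the moment-matching arguments of Ghosal and van der Vaart (2001). Barvinok (1996) expands products of linear forms in few variables to compute low-rank permanents. Our elimination order is nested dissection (Lipton, Rose and Tarjan, 1979). Theorem 3.3 lets these tools be combined with a relative-error guarantee.

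The exponent $1-1/d$ is known for many geometric optimization problems (Marx and Sidiropoulos, 2014; de Berg et al., 2020). Our layered routing follows the pattern of those lower bounds.

### 5.4 Tiling Problems

Dyer and Frieze (1985) proved hardness of partitioning planar graphs into connected triples. Moore and Robson (2001) used cubic planar one-in-three satisfiability to prove hardness of tiling, and the gadgets in Proposition 3.7 are of that kind. Hardness of covering points by lines is due to Megiddo and Tamir (1982).

## 6 Discussion and Limitations

### 6.1 What Determines the Cost?

Round clusters interact locally, so the cost is governed by the size of a surface that separates the data. On the line, every cluster is round, and allowing many scales costs only a logarithmic factor in the exponent. In two or more dimensions, unknown covariances let clusters connect distant observations. Low dimension then gives essentially no saving over summing across subsets.

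### 6.2 Limitations

**Practical cost.** The powers of $L$ are large. We do not propose these algorithms as replacements for existing samplers, and we have not run experiments.

**Worst-case data.** The lower bounds use constructed data sets. They do not show hardness for typical samples from the model.

**Diffuse priors.** Part 3, and the planar case of Part 4, use a prior on the means whose scale grows polynomially with $n$.

**Data far in the prior's tail.** Part 1 deteriorates as $\max_i|x_i|^2/(1+\sigma^2)$ grows, because this quantity enters $L$.

### 6.3 Open Problems

1. Is there a polynomial-time algorithm for the full model on the line?
2. Does the planar lower bound for the full model hold when all hyperparameters are fixed?
3. What is the optimal power of $\log n$ in Corollary 3.2?

## 7 Conclusion

For polynomially bounded instances and under ETH, the optimal running time of posterior inference is $\exp(n^{\gamma+o(1)})$. With known covariance and $d\ge2$, the exponent is $\gamma=1-1/d$. With unknown covariances, it is $\gamma=0$ on the line and $\gamma=1$ in every higher dimension. The same exponents govern the marginal likelihood and posterior sampling.

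## References

- N. Alon, F. Chung and R. Graham (1994). Routing permutations on graphs via matchings. *SIAM J. Discrete Math.*
- C. Antoniak (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.*
- A. Barvinok (1996). Two algorithmic results for the traveling salesman problem. *Math. Oper. Res.*
- E. Ben-Sasson and M. Sudan (2008). Short PCPs with polylog query complexity. *SIAM J. Comput.*
- M. de Berg, H. Bodlaender, S. Kisfaludi-Bak, D. Marx and T. van der Zanden (2020). A framework for Exponential-Time-Hypothesis-tight algorithms and lower bounds in geometric intersection graphs. *SIAM J. Comput.*
- D. Blei and M. Jordan (2006). Variational inference for Dirichlet process mixtures. *Bayesian Anal.*
- D. Dahl (2009). Modal clustering in a class of product partition models. *Bayesian Anal.*
- I. Dinur (2007). The PCP theorem by gap amplification. *J. ACM.*
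- M. Dyer and A. Frieze (1985). On the complexity of partitioning graphs into connected subgraphs. *Discrete Appl. Math.*
- M. Escobar and M. West (1995). Bayesian density estimation and inference using mixtures. *J. Amer. Statist. Assoc.*
- T. Ferguson (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*
- B. Franzolini and F. Gaffi (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.
- S. Ghosal and A. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*
- L. Goldschlager (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News.*
- L. Greengard and J. Strain (1991). The fast Gauss transform. *SIAM J. Sci. Stat. Comput.*
- R. Impagliazzo, R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*
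- J. Kohonen and J. Corander (2016). Computing exact clustering posteriors with subset convolution. *Commun. Statist. Theory Methods.*
- B. Kulis and M. Jordan (2012). Revisiting k-means: new algorithms via Bayesian nonparametrics. *ICML.*
- R. Lipton, D. Rose and R. Tarjan (1979). Generalized nested dissection. *SIAM J. Numer. Anal.*
- A. Lo (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.*
- H. Maennel (2020). Exact marginal inference in Latent Dirichlet Allocation. arXiv:2004.00115.
- M. Mahajan, P. Nimbhorkar and K. Varadarajan (2012). The planar k-means problem is NP-hard. *Theoret. Comput. Sci.*
- D. Marx and A. Sidiropoulos (2014). The limited blessing of low dimensionality. *SoCG.*
- N. Megiddo and A. Tamir (1982). On the complexity of locating linear facilities in the plane. *Oper. Res. Lett.*
- G. Miller, S.-H. Teng, W. Thurston and S. Vavasis (1997). Separators for sphere-packings and nearest neighbor graphs. *J. ACM.*
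- C. Moore and J. Robson (2001). Hard tiling problems with simple tiles. *Discrete Comput. Geom.*
- W. Mou, N. Ho, M. Wainwright, P. Bartlett and M. Jordan (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv preprint.
- R. Neal (2000). Markov chain sampling methods for Dirichlet process mixture models. *J. Comput. Graph. Statist.*
- C. Papadimitriou and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*
- D. Sontag and D. Roy (2011). Complexity of inference in latent Dirichlet allocation. *NeurIPS.*
- W. Tobler (1970). A computer movie simulating urban growth in the Detroit region. *Econ. Geogr.*
- C. Tosh and S. Dasgupta (2019). The relative complexity of maximum likelihood estimation, MAP estimation, and sampling. *COLT.*
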